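# Polynomial approximate sufficient statistics are exactly optimal for GLMs with unbounded parameters and at least three covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

PASS-GLM compresses the data of a generalized linear model (GLM) into polynomial statistics. Its log-likelihood approximation is accurate whenever the linear predictors lie in a fixed interval, however large the parameter vector is. We ask whether other additive statistics can give this guarantee more cheaply. With $d\ge3$ covariates they cannot. For every continuous mapping function and every $k$, the best worst-case error with $k$ arbitrary statistics *equals* the best error with $k$ polynomial statistics. For logistic regression we determine this error for all $k\ge d$. With 100 covariates and predictors in $[-4,4]$, for example, 4,426,424 arbitrary statistics are no more accurate than the 5,150 first and second moments. Random features, judged by worst-case mean squared error, save at most a factor $1+M/d$ over polynomials of degree $M$. The dimension threshold is sharp: for $d=2$ and wide intervals, we construct fractal statistics that beat every polynomial. The exact bounds concern parameters of unrestricted norm, and they also hold in the limit as a norm bound grows.

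## 1 Introduction

A summary that is a sum over data points can be computed in one pass and merged across machines. When the summary is sufficient, the data can then be discarded. By the Pitman–Koopman–Darmois theorem, regular models allow this only if they are exponential families, and most GLMs with general covariates are not.

Huggins, Adams and Broderick [10] therefore proposed *polynomial approximate sufficient statistics* (PASS-GLM). They replace the log-likelihood $\phi(z\cdot\theta)$ of a data point $z$ by $p(z\cdot\theta)$, where the polynomial $p$ is close to $\phi$ on $[-R,R]$. The resulting approximation has three properties:

1. It is *additive*: the data enter through a sum of $k$ statistics.
2. It is *uniform*: the error is small for every data point whose predictor $z\cdot\theta$ lies in $[-R,R]$.
3. It is *norm-free*: the error bound does not depend on $\|\theta\|_2$.

Property 3 matters because predictors are typically much smaller than $\|z\|_2\|\theta\|_2$. Indeed, the choice $R=4$ in [10] is justified by histograms of the predictors. The drawback is that degree $M$ requires on the order of $d^M$ statistics. It is natural to look for cheaper features with the same three properties, and [10] suggests randomization as a route to larger $M$ and $d$.

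**Lower bounds for summaries.** When no error is allowed, polynomials are known to be forced. Guillot, Khare and Rajaratnam [9, Theorem B] show that a sufficiently smooth function that maps large rank-$d$ positive semidefinite matrices entrywise to matrices of rank at most $k$ is a polynomial ($d\ge2$). They obtain the same monomial count that appears below.

When error is allowed, the closest results we know give orders of magnitude. Sherstov's pattern matrix method [15] bounds approximate rank in terms of approximate degree. Its bound degenerates as the error approaches that of the best polynomial, and Section 4.3 works out what it gives here. Ghorbani et al. [8] show that, as $d\to\infty$, random feature models on the sphere do no better in mean square than polynomials of a corresponding degree. Space lower bounds for logistic regression [7, 14] address a different question, namely relative error with unbounded predictors.

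**Alternatives to polynomials.** When both vectors have bounded norm, random features can be far more economical than monomials [12]. For suitable analytic functions, they give entrywise approximations of $n\times n$ matrices whose rank is logarithmic in $n$ and independent of $d$ [6]. Monomial counts also drop on algebraic varieties [1]. These guarantees depend on the norms or on the shape of the domain.

**Our contributions.** We prove that for $d\ge3$, any approximation with properties 1–3 can be replaced by a polynomial one with *no more statistics and no larger error*. The competing statistics need not be continuous or even measurable. Thus the exact-rank count of [9] survives approximation without loss, at every accuracy and in each fixed dimension $d\ge3$.

Section 2 sets up the problem and Section 3 outlines the reduction to polynomials. Section 4 states the lower bound and its consequences for random features and posteriors. Section 5 solves the logistic case and shows that the theorem fails for $d\le2$. The proofs are in the appendices.

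## 2 Background

**Generalized linear models.** We consider log-likelihoods $\sum_{n=1}^N\phi(z_n\cdot\theta)$ with $z_n,\theta\in\mathbb R^d$ and $\|z_n\|_2\le1$. The *mapping function* $\phi$ is assumed continuous on $[-R,R]$, and $\|\cdot\|_\infty$ is the supremum norm on this interval. In logistic regression, $z_n=y_nx_n$ and $\phi=\phi_{\rm logit}$, where $\phi_{\rm logit}(s)=-\log(1+e^{-s})$. For a GLM with log-likelihood $\phi(y,x\cdot\theta)$, our lower bounds apply to each fixed response $y$.

**Approximate sufficient statistics.** A *surrogate of order $k$* is a function
$$L(z,\theta)=t(z)\cdot\eta(\theta)+h(z)-A(\theta),$$
where $t,\eta:\mathbb R^d\to\mathbb R^k$ and $h,A:\mathbb R^d\to\mathbb R$ are arbitrary. The surrogate posterior depends on the data only through $N$ and $\sum_nt(z_n)$. For $B\in(0,\infty]$, define
$$\Omega_B=\{(z,\theta):\|z\|_2\le1,\ \|\theta\|_2\le B,\ |z\cdot\theta|\le R\},\qquad e_k(B)=\inf_L\ \sup_{\Omega_B}|L(z,\theta)-\phi(z\cdot\theta)|,$$
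where the infimum is over surrogates of order $k$.

**The cost of a polynomial.** There are $D_m=\binom{d+m-1}{m}$ monomials of degree $m$ in $d$ variables. For $p(s)=\sum_mp_ms^m$, the multinomial theorem shows that $p(z\cdot\theta)$ is a surrogate of order
$$\operatorname{cost}(p)=\sum_{m\ge1:\ p_m\ne0}D_m .$$
Let
$$E_k=\inf_{\operatorname{cost}(p)\le k}\|\phi-p\|_\infty,\qquad E^{(M)}=\min_{\deg p\le M}\|\phi-p\|_\infty .$$
PASS-GLM with optimally chosen coefficients gives $e_k(B)\le E_k$ for every $B$.

## 3 From Arbitrary Statistics to Polynomials

A change of basis $(z,\theta)\mapsto(gz,g^{-\top}\theta)$ preserves $z\cdot\theta$, so it turns one good surrogate into another. We would like a surrogate that depends only on $z\cdot\theta$. Averaging surrogates would increase their order, but weak limits do not. We therefore average *probability laws on surrogates*. The argument has three steps.

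**An invariant law.** The upper triangular group is solvable. A fixed point theorem then gives a random limiting surrogate whose law is invariant under this group.

**Invariance of each realization.** For $d\ge3$, the triangular group contains a Heisenberg group. It also contains a diagonal matrix that contracts one family of Heisenberg generators and expands the other. This forces each realization to be Heisenberg-invariant, and hence to depend only on $z\cdot\theta$, $z_d$ and $\theta_1$. The mechanism is the Mautner phenomenon from ergodic theory [13].

**Counting.** A finite-rank kernel of this form is a polynomial in $z\cdot\theta$, with coefficients depending on $(z_d,\theta_1)$. Poincaré recurrence shows that different degrees cannot share statistics. Freezing $(z_d,\theta_1)$ gives the desired polynomial.

Amenability has been used before to prove stability of finite-rank functional equations on groups [16]. Here the approximation is controlled only where $|z\cdot\theta|\le R$, and both the rank and the error must be preserved exactly.

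## 4 Theoretical Results

### 4.1 Log-likelihood approximation

**Theorem 4.1.** *Let $d\ge3$, $k\ge0$, and let $\phi$ be continuous. For every $\varepsilon\in[0,E_k)$ there is a finite set $F\subset\Omega_\infty$ such that every surrogate of order $k$ has error greater than $\varepsilon$ at some pair in $F$. Consequently,*
$$e_k(\infty)=\lim_{B\to\infty}e_k(B)=E_k .$$

The theorem reduces a search over all feature maps on $\mathbb R^d$ to a one-dimensional approximation problem. The set $F$ is fixed before the surrogate is chosen, so the bound also covers features fitted to the points of $F$.

To treat random features, we allow the surrogate to be random and ask only for a small mean squared error at each fixed pair.

**Theorem 4.2.** *Let $d\ge3$, $k\ge1$, and let $\phi$ be continuous. Let $M$ be the largest integer with $D_M\le k$. For every $\varepsilon\in[0,E^{(M)})$ there is a finite set $F\subset\Omega_\infty$ such that every random surrogate of order $k$ satisfies*
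$$\max_{(z,\theta)\in F}\mathbb E\,\big(L(z,\theta)-\phi(z\cdot\theta)\big)^2>\varepsilon^2 .$$

A polynomial of degree $M$ attains error $E^{(M)}$ deterministically, with fewer than $\binom{d+M}{M}=(1+M/d)D_M\le(1+M/d)k$ statistics. Any larger saving from randomization therefore requires an error bound that depends on $\|\theta\|_2$.

### 4.2 Posterior approximation

Call a prior *admissible* for $z_1,\dots,z_N$ if it has finite support and $(z_n,\theta)\in\Omega_\infty$ for all $n$ and all $\theta$ in its support. Write $\pi$ and $\tilde\pi$ for the exact and surrogate posteriors.

**Corollary 4.3.** *Let $d\ge3$ and let $\phi$ be continuous.*

*(a) For every $N\ge1$,*
$$\inf_L\ \sup\left|\log\frac{\tilde\pi(\theta)}{\pi(\theta)}\right|=2NE_k .$$
*The infimum is over surrogates of order $k$. The supremum is over data sets of size $N$, admissible priors, and $\theta$ in the prior's support.*

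*(b) For every $t:\mathbb R^d\to\mathbb R^k$ and $\varepsilon\in[0,E_k)$, there exist $\theta$ and finitely supported distributions $P,Q$ on $\{z:(z,\theta)\in\Omega_\infty\}$ such that*
$$\mathbb E_Pt=\mathbb E_Qt\qquad\text{and}\qquad\mathbb E_P\,\phi(z\cdot\theta)-\mathbb E_Q\,\phi(z\cdot\theta)>2\varepsilon .$$

Part (b) gives two weighted data sets with identical summaries and different log-likelihoods. Hence nonlinear processing of the summary cannot beat $E_k$ on weighted data either.

### 4.3 Bounded parameters

Theorem 4.1 gives no rate in $B$. At the scale $B=R\sqrt d$, an adaptation of Sherstov's method [15] gives a weaker but explicit bound.

**Proposition 4.4.** *Let $\phi$ be $\Lambda$-Lipschitz and $B\ge R\sqrt d$. For all integers $M\ge0$ and $1\le b\le d$,*
$$e_k(B)\ge E^{(M)}-\frac{\Lambda R}{\sqrt b}-2\|\phi\|_\infty\sqrt{\frac{k+2}{\lfloor d/b\rfloor^{M+1}}}.$$

Thus, as $d\to\infty$, any $o(d^{M+1})$ statistics improve on degree $M$ by at most $o(1)$. Theorem 4.1 identifies the exact budget at which any improvement first becomes possible, at the price of allowing large parameters.

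## 5 Examples

### 5.1 Logistic regression

Write $\phi_{\rm logit}(s)=s/2-\log2-\psi(s^2)$, where $\psi(u)=\log\cosh(\sqrt u/2)$. Let $\varepsilon_J$ be the error of the best uniform approximation to $\psi$ on $[0,R^2]$ by a polynomial of degree at most $J$. Let
$$K_J=d+\sum_{j=1}^JD_{2j}$$
be the number of moments of degrees $1,2,4,\dots,2J$. For $J\ge1$, these are the nonconstant statistics that PASS-GLM needs at degree $2J$.

**Corollary 5.1.** *For logistic regression with $d\ge3$ and $J\ge0$,*
$$e_k(\infty)=\varepsilon_J\qquad\text{whenever }K_J\le k<K_{J+1}.$$

The optimal error is therefore a staircase in $k$. It can drop only when the budget covers every monomial of the next even degree.

Take $R=4$ and $d=100$, as in the ChemReact experiment of [10]. Then $K_1=5{,}150$ and $K_2=4{,}426{,}425$. Since $\psi$ is concave, $\varepsilon_1$ is half the largest gap between $\psi$ and its chord on $[0,16]$, so $\varepsilon_1\approx0.059$. The error bound reported in [10] for the Chebyshev quadratic is $0.069$. Retuning its coefficients lowers this to $\varepsilon_1$. Any further norm-free improvement, however small, takes more than 850 times as many statistics. Proposition 4.4 is vacuous for these values.

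### 5.2 One or two covariates

**Theorem 5.2.** *For logistic regression there are constants $c,C>0$ such that the following hold for all sufficiently large $R$.*

*(a) If $d=1$, then $e_2(\infty)\le1/2$, while $E_k\ge1$ for $k\le cR^{2/3}$.*

*(b) If $d=2$, then $e_k(\infty)\le1/2$ for $k\ge CR\log^2R$, while $E_k\ge1$ for $k\le cR^{4/3}$.*

The statistics in (b) are built from Weierstrass-type functions of the slope $z_2/z_1$. They show that the hypothesis $d\ge3$ is necessary, and that irregular statistics are real competitors in Theorem 4.1.

## 6 Discussion

For $d\ge3$, polynomial statistics are optimal among additive summaries with a uniform, norm-free guarantee. For logistic regression, the optimal statistics are the ones that PASS-GLM already computes.

The result is a worst-case statement. It does not exclude gains for a particular data distribution, for a fixed prior, or from summaries that are not additive. It also does not cover the small-norm regime $\|\theta\|_2\le R$, which is used for the MAP and Poisson corollaries of [10]. The main question left open is how quickly $e_k(B)$ converges to $E_k$.

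## Appendix A: Proofs of Theorems 4.1 and 4.2

We prove the contrapositives together. Assume that for every finite $F\subset\Omega_\infty$, some random surrogate of order $k$ has mean squared error at most $\varepsilon^2$ at each pair of $F$. In the *deterministic case*, these surrogates are nonrandom. We must find a polynomial $p$ with $\|\phi-p\|_\infty\le\varepsilon$ and with the required cost or degree.

Set
$$O=\{z:z_d>0\},\qquad O'=\{\theta:\theta_1>0\},\qquad\Sigma=\{(z,\theta)\in O\times O':|z\cdot\theta|<R\}.$$
We also write $\phi$ for the function $\phi(z\cdot\theta)$ on $\Sigma$. A *test function* is bounded, measurable and compactly supported. It is *centered* if its integral is zero. A locally square integrable $L$ has *order at most $k$* on an open set $U\times V$ if
$$\det\big(\langle L,f_i\otimes v_j\rangle\big)_{i,j=0}^k=0\tag{A.1}$$
for all centered test functions $f_i$ on $U$ and $v_j$ on $V$.

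Give $L^2_{\rm loc}(\Sigma)$ its weak topology. Its Borel sets are those of the strong topology, and limits of local averages give a jointly measurable version of $(L,z,\theta)\mapsto L(z,\theta)$. Let $\mathcal K$ be the set of $L$ that have order at most $k$ on every open $U\times V\subset\Sigma$. The determinants in (A.1) are continuous, so $\mathcal K$ is closed.

Let $\mathcal G$ be the group of upper triangular matrices with positive diagonal, acting by $g(z,\theta)=(gz,g^{-\top}\theta)$. This action preserves $\Sigma$, Lebesgue measure, $z\cdot\theta$, and product sets. Hence $L\mapsto L\circ g$ is continuous and preserves $\mathcal K$.

### A.1 An invariant law

**Lemma A.1.** *There is a random $L\in\mathcal K$ with $\mathcal G$-invariant law such that*
$$\mathbb E\int_C(L-\phi)^2\le\varepsilon^2|C|\quad\text{for every compact }C\subset\Sigma.\tag{A.2}$$
*In the deterministic case we may also require that, almost surely, $|L-\phi|\le\varepsilon$ almost everywhere.*

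*Proof.* Let $\mathcal P$ be the set of Radon probability laws carried by $\mathcal K$ that satisfy (A.2). In the deterministic case, also impose the uniform bound, which is a closed condition on $L$. The set $\mathcal P$ is convex and $\mathcal G$-invariant. It is closed under weak convergence of laws, because $\int_C(L-\phi)^2$ is lower semicontinuous.

Let $C_1\subset C_2\subset\cdots$ be compact subsets of $\Sigma$ whose interiors cover $\Sigma$. Every set of the form $\{L:\|L-\phi\|_{L^2(C_j)}\le a_j\text{ for all }j\}$ is compact. By (A.2) and Markov's inequality, $\mathcal P$ is uniformly tight. A uniformly tight family of Radon probability measures on a completely regular space is relatively compact [4, §8.6]. So $\mathcal P$ is compact.

To show that $\mathcal P$ is nonempty, fix $j$ and partition $\mathbb R^d$ into congruent cubes. Write $\bar z$ for the center of the cube containing $z$. If the cubes are small enough, every $(z,\theta)\in C_j$ satisfies
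$$(\bar z,\bar\theta)\in\Sigma\qquad\text{and}\qquad|\phi(z\cdot\theta)-\phi(\bar z\cdot\bar\theta)|\le1/j .$$
Only finitely many pairs $(\bar z,\bar\theta)$ occur. For large $\rho$, the rescaled pairs $(\bar z/\rho,\rho\bar\theta)$ form a finite set $F\subset\Omega_\infty$. Let $L_F$ be the surrogate assumed for $F$. Put $L_j(z,\theta)=L_F(\bar z/\rho,\rho\bar\theta)$ on $C_j$, and $L_j=\phi$ elsewhere.

The laws of the $L_j$ satisfy the error bounds with $\varepsilon+1/j$ in place of $\varepsilon$. They are therefore uniformly tight, and any cluster point satisfies the bounds with $\varepsilon$. Each fixed instance of (A.1) holds for $L_j$ once $C_j$ contains the product of the supports. It thus holds on the support of the cluster point, which consequently lies in $\mathcal P$.

Finally, a solvable group acting by continuous affine maps on a nonempty compact convex set has a fixed point. This follows by applying the Markov–Kakutani theorem along the derived series. Since $\mathcal G$ is solvable, it fixes some element of $\mathcal P$. ∎

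### A.2 Invariance of each realization

**Lemma A.2.** *Almost surely, there is a function $\Phi$ such that $L(z,\theta)=\Phi(z_d,\theta_1,z\cdot\theta)$ almost everywhere on $\Sigma$.*

*Proof.* Let $\mathcal H\subset\mathcal G$ be the Heisenberg group of matrices
$$n(a,b,c)=\begin{pmatrix}1&a^\top&c\\0&I_{d-2}&b\\0&0&1\end{pmatrix},\qquad a,b\in\mathbb R^{d-2},\ c\in\mathbb R .$$
Its Haar measure $da\,db\,dc$ is both left and right invariant. Let $Y=(0,\infty)^2\times(-R,R)$. For $y=(r,u,s)\in Y$, define the pair
$$w_y=\big((s/u,0,r),\ (u,0,0)\big)\in\Sigma .$$
Then
$$n(a,b,c)\,w_y=\big((s/u+cr,\ rb,\ r),\ (u,\ -ua,\ u(a\cdot b-c))\big).$$
So $(n,y)\mapsto nw_y$ is a diffeomorphism from $\mathcal H\times Y$ onto $\Sigma$, under which $y=(z_d,\theta_1,z\cdot\theta)$. Write $L(n,y)$ for $L(nw_y)$.

Fix a compact $C\subset Y$ and an element $n\in\mathcal H$. Consider the measure
$$Q\longmapsto\mathbb E\int_Q\int_C|L(mn,y)-L(m,y)|^2\,dy\,dm$$
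on $\mathcal H$. It is locally finite by (A.2). It is left invariant because the law of $L$ is $\mathcal H$-invariant. Hence it equals $\Delta(n)^2$ times Haar measure, for some $\Delta(n)\ge0$. The function $\Delta$ has three properties.

1. $\Delta(nn')\le\Delta(n)+\Delta(n')$. This follows from Minkowski's inequality and right invariance of Haar measure.
2. $\Delta(n)\to0$ as $n\to I$. This follows from continuity of translations in $L^2_{\rm loc}$ and dominated convergence.
3. $\Delta(\Gamma n\Gamma^{-1})=\Delta(n)$ for $\Gamma=\operatorname{diag}(1,2,\dots,2,1)$.

For the third property, note that $\Gamma$ fixes every $w_y$. Thus $(L\circ\Gamma)(m,y)=L(\Gamma m\Gamma^{-1},y)$, and this function has the same law as $L$. Moreover, the conjugation
$$\Gamma\,n(a,b,c)\,\Gamma^{-1}=n(a/2,2b,c)$$
preserves Haar measure, so a change of variables gives the claim.

By properties 2 and 3,
$$\Delta(n(a,0,0))=\lim_{j\to\infty}\Delta(n(2^{-j}a,0,0))=0 .$$
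Using $\Gamma^{-1}$ gives $\Delta(n(0,b,0))=0$ in the same way. The commutator of these two matrices is $n(0,0,a\cdot b)$. Since $d\ge3$, every element of $\mathcal H$ is a finite product of matrices from the two families. Property 1 now gives $\Delta\equiv0$.

Let $C$ exhaust $Y$ and apply Fubini's theorem. Almost surely, $L(mn,y)=L(m,y)$ for almost every $(m,n,y)$, so $L$ is almost everywhere a function of $y$. ∎

### A.3 Counting

**Lemma A.3.** *If $L\in\mathcal K$ has the form in Lemma A.2, then almost everywhere*
$$\Phi(r,u,s)=\sum_{m=0}^{k+1}c_m(r,u)s^m,\qquad c_m\in L^2_{\rm loc}\big((0,\infty)^2\big).$$

*Proof.* Centered test functions have codimension one among all test functions. So on each product of rational boxes with closure in $\Sigma$, the kernel $L$ has rank at most $k+2$. That is, it is almost everywhere a sum of $k+2$ products of a function of $z$ and a function of $\theta$. By Fubini's theorem, for almost every $(r,u)$ the same holds on the slice $z_d=r$, $\theta_1=u$ of all these boxes.

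Fix such a pair $(r,u)$ for which $G=\Phi(r,u,\cdot)$ is locally square integrable. The slice kernel is
$$G\big(uz_1+z_2\theta_2+\dots+z_{d-1}\theta_{d-1}+r\theta_d\big).$$
It has rank at most $k+2$ when $uz_1$ ranges over a compact subinterval of $(-R,R)$ and the other free coordinates are near zero. Convolution in $z_1$ mollifies $G$ and does not increase the rank. Limits of polynomials of degree at most $k+1$ are again such polynomials, so it suffices to treat smooth $G$.

Set $z_1=s/u$, $z_2=\alpha$, $\theta_2=\beta$, and set the other free coordinates to zero. The kernel $G(s+\alpha\beta)$ has rank at most $k+2$ near the origin. Hence its matrix of derivatives
$$\partial_\alpha^i\partial_\beta^jG(s+\alpha\beta)\big|_{\alpha=\beta=0}=\delta_{ij}\,i!\,G^{(i)}(s),\qquad0\le i,j\le k+2,$$
is singular. Thus $\prod_{i=0}^{k+2}G^{(i)}(s)=0$ for every $s$. If $G^{(k+2)}$ had no zero on some interval, then by Rolle's theorem each lower derivative would have finitely many zeros there, a contradiction. So $G^{(k+2)}\equiv0$.

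Each $c_m(r,u)$ is the integral of $\Phi(r,u,\cdot)$ against a fixed test function. Hence $c_m$ is locally square integrable and depends measurably on $L$. ∎

**Lemma A.4.** *Almost surely, $\sum_{m\ge1:\,c_m\ne0}D_m\le k$.*

*Proof.* The matrices $\operatorname{diag}(1,\dots,1,2)$ and $\operatorname{diag}(\frac12,1,\dots,1)$ lie in $\mathcal G$. So the law of $c=(c_0,\dots,c_{k+1})$ is invariant under doubling either argument. Apply the Poincaré recurrence theorem in $L^2_{\rm loc}$ with its strong topology, which is separable and metrizable. Almost surely there are sequences $\lambda_j,\lambda_j'\to\infty$ such that
$$c(\lambda_j\,\cdot,\cdot)\to c\qquad\text{and}\qquad c(\cdot,\lambda_j'\,\cdot)\to c\qquad\text{in }L^2_{\rm loc}.\tag{A.3}$$
Fix such a realization. On all of $O\times O'$, define
$$L_m(z,\theta)=c_m(z_d,\theta_1)(z\cdot\theta)^m,\qquad\hat L=\sum_{m=0}^{k+1}L_m .$$
Let $\mathcal A_m$ be the space of functions $\int L_m(\cdot,\theta)v(\theta)\,d\theta$, where $v$ is a test function. Define $\mathcal B_m$ in the same way by integrating over $z$.

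*Step 1: different degrees are independent.* We claim that if $f_m\in\mathcal A_m$ and $\sum_{m\ge0}f_m$ is constant, then $f_m=0$ for all $m\ge1$. By (A.3), $\lambda_j^{-m}f_m(\lambda_j\,\cdot)\to f_m$ in $L^2_{\rm loc}(O)$ for every $m$. Suppose that the largest index $\ell$ with $f_\ell\ne0$ is positive. Evaluate the sum at $\lambda_jz$, divide by $\lambda_j^\ell$, and let $j\to\infty$. This gives $f_\ell=0$, a contradiction. The same claim holds for the spaces $\mathcal B_m$, using $\lambda_j'$.

*Step 2: $\hat L$ has order at most $k$ on $O\times O'$.* Take centered test functions $f_i$ on $O$ and $v_j$ on $O'$. Choose an open interval $I$, with compact closure in $(0,\infty)$, that contains all values of $z_d$ and $\theta_1$ on their supports. For small $\sigma$, the sets
$$U=(-\sigma,\sigma)^{d-1}\times I,\qquad V=I\times(-\sigma,\sigma)^{d-1}$$
satisfy $U\times V\subset\Sigma$.

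Choose test functions on $(-\sigma,\sigma)^{d-1}$ that are dual to the monomials of degree at most $k+1$. Use them to replace each $f_i$ by a test function on $U$ that has, for every $z_d$, the same moments in $z_1,\dots,z_{d-1}$ up to degree $k+1$. Do the same for each $v_j$ in the variables $\theta_2,\dots,\theta_d$. The new functions are still centered. The pairings with $\hat L$ are unchanged, because $\hat L$ is a polynomial of degree at most $k+1$ in each of these two groups of variables. Since $\hat L=L$ on $U\times V$, (A.1) holds.

*Step 3: the count.* Let $\mathcal V$ be the space of centered test functions on $O'$. Let $\mathcal V_0$ consist of those $v\in\mathcal V$ for which $\int\hat L(\cdot,\theta)v(\theta)\,d\theta$ is constant. By Step 2, $\dim(\mathcal V/\mathcal V_0)\le k$.

By Step 1, $\int L_m(\cdot,\theta)v(\theta)\,d\theta=0$ for all $v\in\mathcal V_0$ and $m\ge1$. Hence $\mathcal B=\mathcal B_1+\dots+\mathcal B_{k+1}$ annihilates $\mathcal V_0$. Again by Step 1, this sum is direct and contains no nonzero constant. Only constants annihilate all of $\mathcal V$, so $\mathcal B$ embeds in $(\mathcal V/\mathcal V_0)^*$. Therefore
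$$\sum_{m\ge1}\dim\mathcal B_m\le k .$$

The kernel $L_m$ has rank $\dim\mathcal B_m$, and almost every slice of it has at most this rank. A slice with $c_m(r,u)\ne0$ is a nonzero multiple of $\sum_{|\nu|=m}\binom m\nu z^\nu\theta^\nu$. The monomials of degree $m$ remain linearly independent on the hyperplanes $z_d=r$ and $\theta_1=u$, so this slice has rank $D_m$. Thus $\dim\mathcal B_m\ge D_m$ whenever $c_m\ne0$. ∎

*Proof of Theorem 4.1.* In the deterministic case, fix a realization satisfying the conclusions of all four lemmas. For almost every $(r,u)$, the polynomial $p=\Phi(r,u,\cdot)$ has cost at most $k$ and satisfies $|p-\phi|\le\varepsilon$ almost everywhere. By continuity, $\|p-\phi\|_\infty\le\varepsilon$, so $\varepsilon\ge E_k$. This proves the first assertion. The second follows because every finite $F$ lies in some $\Omega_B$ with $B<\infty$, and $e_k(B)$ is nondecreasing in $B$ and at most $E_k$. ∎

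*Proof of Theorem 4.2.* By Lemma A.4, almost surely $c_m=0$ for all $m>M$. By (A.2), $\mathbb E(\Phi(r,u,s)-\phi(s))^2\le\varepsilon^2$ for almost every $(r,u,s)$. Therefore
$$p(s)=\mathbb E\int_1^2\!\!\int_1^2\Phi(r,u,s)\,dr\,du$$
is a well-defined polynomial of degree at most $M$. Jensen's inequality and continuity give $\|p-\phi\|_\infty\le\varepsilon$, so $\varepsilon\ge E^{(M)}$. ∎

## Appendix B: Proofs of Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* (a) A polynomial with error $\varepsilon$ changes each unnormalized posterior weight by a factor between $e^{-N\varepsilon}$ and $e^{N\varepsilon}$. The same is true of the normalizing constant. This gives the upper bound.

Conversely, suppose that $L$ achieves the bound $2N\varepsilon$. Let $\delta_z(\theta)=L(z,\theta)-\phi(z\cdot\theta)$. Take $N$ copies of $z$ and an admissible prior on two points $\theta,\theta'$. As the prior mass of $\theta$ tends to zero,
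$$\log\frac{\tilde\pi(\theta)}{\pi(\theta)}\to N\big(\delta_z(\theta)-\delta_z(\theta')\big).$$
So $\delta_z$ has oscillation at most $2\varepsilon$ on $\{\theta:|z\cdot\theta|\le R\}$. Adjusting $h(z)$ makes $|\delta_z|\le\varepsilon$ there. Theorem 4.1 gives $\varepsilon\ge E_k$.

(b) Suppose that no such $\theta,P,Q$ exist, and fix $\theta$. Give the finitely supported signed measures on $\{z:(z,\theta)\in\Omega_\infty\}$ the $\ell_1$ norm. Let $Z$ be the subspace annihilating $1,t_1,\dots,t_k$. Every element of $Z$ of norm 2 is a difference $P-Q$ of probability distributions. Hence $\mu\mapsto\int\phi(z\cdot\theta)\,d\mu$ has norm at most $\varepsilon$ on $Z$.

By the Hahn–Banach theorem, this functional agrees on $Z$ with integration against a function $f$ satisfying $|f|\le\varepsilon$. Then $\phi(z\cdot\theta)-f(z)$ annihilates $Z$, so it has the form $t(z)\cdot\eta(\theta)-A(\theta)$. Doing this for every $\theta$ gives $e_k(\infty)\le\varepsilon$, contradicting Theorem 4.1. ∎

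*Proof of Proposition 4.4.* We follow the pattern matrix construction [15]. Let $w=\lfloor d/b\rfloor$, arrange $bw$ coordinates in $b$ blocks of size $w$, and set the remaining coordinates to zero. Let $z=x/\sqrt d$, where $x$ is uniform on $\{\pm1\}^{b\times w}$. In each block $l$, independently choose a uniform position $i_l$ and a uniform sign $\sigma_l$. Let $\theta$ have the entry $\sigma_lR\sqrt d/b$ at that position and zeros elsewhere. Then $(z,\theta)\in\Omega_B$ and
$$z\cdot\theta=\frac Rb\sum_ly_l,\qquad y_l=\sigma_lx_{l,i_l}.$$

By the alternation theorem, there are points $\tau_j\in[-R,R]$ and weights $\gamma_j$ that annihilate all polynomials of degree at most $M$, with $\sum_j|\gamma_j|=1$ and $\sum_j\gamma_j\phi(\tau_j)=E^{(M)}$. Define
$$\chi=\sum_j\gamma_j\prod_{l=1}^b(1+y_l\tau_j/R).$$
The $j$-th product is the density of independent signs with mean $\tau_j/R$. Therefore
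$$\mathbb E|\chi|\le1\qquad\text{and}\qquad\mathbb E[\chi\,\phi(z\cdot\theta)]\ge E^{(M)}-\Lambda R/\sqrt b .$$

Consider the operator with kernel $\chi$ between the two probability spaces. It annihilates every Walsh character of $x$ that uses two positions in one block. Consider a character that uses one position in each block of a set $T$. Its image is $\sum_j\gamma_j(\tau_j/R)^{|T|}\prod_{l\in T}\sigma_l$ times the indicator that those positions are chosen. These images are orthogonal, have norm at most $w^{-|T|/2}$, and vanish when $|T|\le M$. So the operator norm is at most $w^{-(M+1)/2}$.

Let $L$ have order $k$ and error $\varepsilon$. We may assume $\varepsilon\le\|\phi\|_\infty$. Then $L$ has rank at most $k+2$ and entries bounded by $2\|\phi\|_\infty$, so its trace norm is at most $2\|\phi\|_\infty\sqrt{k+2}$. Hence
$$\mathbb E[\chi\,\phi(z\cdot\theta)]\le\varepsilon+\mathbb E[\chi L]\le\varepsilon+2\|\phi\|_\infty\sqrt{k+2}\;w^{-(M+1)/2}.\qquad∎$$

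## Appendix C: Proof of Corollary 5.1

We must rule out sparse polynomials that skip degrees. We use Descartes' rule of signs and the positivity of generalized Vandermonde determinants. The idea of lowering one exponent at a time comes from the comparison theorem of Pinkus and Smith for Descartes systems (see [5, Chapter 3]).

**Lemma C.1.** *Let $J\ge0$. For integers $1\le m_1<\dots<m_J$ and points $0\le u_0<\dots<u_{J+1}$,*
$$\det\big[1,\ \psi(u_i),\ u_i^{m_1},\dots,u_i^{m_J}\big]_{i=0}^{J+1}>0 .$$

*Proof.* Subtracting consecutive rows expresses the determinant as a positive multiple of the integral of
$$\det\big[\psi'(v_i),\ v_i^{m_1-1},\dots,v_i^{m_J-1}\big]_{i=0}^J$$
over $v_i\in(u_i,u_{i+1})$. The product formula for $\cosh$ gives $\psi'(v)=\sum_{l\ge0}(\pi^2(2l+1)^2+v)^{-1}$. By linearity, we may replace $\psi'(v)$ by $1/(a+v)$ with $a>0$.

Multiply row $i$ by $a+v_i$. The columns become $1$ and $av^{m_j-1}+v^{m_j}$. Expanding them gives generalized Vandermonde determinants with nondecreasing exponents. All of these are nonnegative, and the one with exponents $0,m_1,\dots,m_J$ is positive. ∎

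**Lemma C.2.** *If a polynomial $q$ has at most $J$ nonconstant terms, then $\max_{[0,R^2]}|\psi-q|\ge\varepsilon_J$.*

*Proof.* Let $u_0<\dots<u_{J+1}$ be alternation points of the best degree-$J$ approximation to $\psi$. For a set $S=\{m_1<\dots<m_J\}$ of positive integers, solve
$$q_S(u_i)-\psi(u_i)=(-1)^i\delta_S,\qquad0\le i\le J+1,$$
for $\delta_S\in\mathbb R$ and $q_S\in\operatorname{span}\{1,u^{m_1},\dots,u^{m_J}\}$. Expansion along the second column gives $\det[1,(-1)^i,u_i^{m_1},\dots,u_i^{m_J}]<0$. So the solution exists and is unique, and Lemma C.1 gives $\delta_S>0$. In particular, $\delta_{\{1,\dots,J\}}=\varepsilon_J$.

Every $q$ in this span has error at least $\delta_S$. Otherwise $q-q_S$ would have $J+1$ positive roots and at most $J+1$ terms.

The function $\psi-q_S$ has $J+1$ positive zeros. By uniqueness of interpolation, it is a multiple of the determinant in Lemma C.1 with one row at a variable point and the others at these zeros. Expand along the variable row. The minors belonging to $\psi$ and to each $u^{m_j}$ are positive, the latter by Lemma C.1. It follows that
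$$\text{the coefficient of }u^{m_j}\text{ in }q_S\text{ has sign }(-1)^{j-1}.\tag{C.1}$$

If $S\ne\{1,\dots,J\}$, we can lower some $m_j$ by one to obtain another set $S'$ of $J$ positive integers. Suppose that $\delta_S<\delta_{S'}$. Then $q_S-q_{S'}$ has sign $(-1)^{i+1}$ at $u_i$, so it has $J+1$ roots in $(u_0,u_{J+1})$. It has at most $J+2$ terms. By Descartes' rule, its $J+2$ coefficients alternate strictly and it has no other positive root.

Its constant term therefore has the sign of its value at $u_0$, which is negative. So its coefficient of $u^{m_j-1}$ has sign $(-1)^{j+1}$. But (C.1), applied to $S'$, says that this coefficient has sign $(-1)^j$. Hence $\delta_S\ge\delta_{S'}$. Iterating gives $\delta_S\ge\varepsilon_J$. ∎

*Proof of Corollary 5.1.* By Theorem 4.1, it suffices to compute $E_k$. Approximating $\psi$ at degree $J$ gives $E_k\le\varepsilon_J$.

Now let $\operatorname{cost}(p)<K_{J+1}$. Taking even or odd parts does not increase the supremum norm. If $p$ has no odd term, its error is therefore at least $R/2\ge\varepsilon_0\ge\varepsilon_J$. Otherwise its odd terms cost at least $d$. Since $D_m$ increases with $m$, the polynomial $p$ then has at most $J$ nonconstant even terms. Apply Lemma C.2 to its even part. ∎

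*Remark C.3.* Lemma C.1 also proves the conjecture in [10, Section 4.1] that the Chebyshev truncation $\phi_M$ lies below $\phi_{\rm logit}$ outside $[-R,R]$ when $M\equiv2\pmod4$. Write $M=2J$ and $\phi_{\rm logit}(s)-\phi_M(s)=(q-\psi)(s^2)$. Here $q$ is the orthogonal projection of $\psi$ onto polynomials of degree at most $J$, for a positive weight on $(0,R^2)$. So $\psi-q$ has $J+1$ zeros in that interval. Apply Lemma C.1 at these zeros and at a point $u>R^2$, replacing the column $\psi$ by $\psi-q$. This shows that $(\psi-q)(u)$ has sign $(-1)^J$, which is negative for odd $J$.

## Appendix D: Proof of Theorem 5.2

We need an approximate embedding of the metric $\sqrt{|\alpha-\beta|}$ into a space of small dimension. Such embeddings go back to Kahane [11] and Assouad [2], and the series below is of Weierstrass–Mandelbrot type [3]. We prove the version that we use.

**Lemma D.1.** *Let $n\ge2$ be an integer and $T=\lceil4n\log n\rceil$. There is a map $W:\mathbb R\to\mathbb C^T$ such that, uniformly in $\alpha,\beta\in\mathbb R$,*
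$$\|W(\alpha)-W(\beta)\|_2^2=\big(1+O(n^{-1}\log n)\big)\,|\alpha-\beta| .$$

*Proof.* For $l\in\mathbb Z$, let $\xi_l=e^{l/n}$. Define the absolutely convergent series
$$W_j(\alpha)=(\pi n)^{-1/2}\sum_{l\equiv j\ (\mathrm{mod}\ T)}\xi_l^{-1/2}\big(e^{\mathrm i\xi_l\alpha}-1\big),\qquad1\le j\le T .$$
Let $\delta=|\alpha-\beta|>0$ and $v_l=l/n+\log\delta$. The diagonal terms in $\|W(\alpha)-W(\beta)\|_2^2$ sum to
$$\frac{2\delta}{\pi n}\sum_lG(v_l),\qquad\text{where }G(v)=e^{-v}(1-\cos e^v)\text{ and }\int_{\mathbb R}G=\frac\pi2 .$$
We have $|G'(v)|\le2\min(1,e^v)$, so $G$ has variation $O(\log n)$ on $(-\infty,1+\log n]$. Also $G(v)\le2e^{-v}$, so the range $v\ge\log n$ contributes $O(1/n)$ to both the integral and the Riemann sum $n^{-1}\sum_lG(v_l)$. The diagonal terms therefore sum to $\delta(1+O(n^{-1}\log n))$.

For the cross terms, use $\xi_l^{-1/2}|e^{\mathrm i\xi_l\delta}-1|\le2\sqrt\delta\,e^{-|v_l|/2}$. Their total absolute value is at most
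$$\frac{4\delta}{\pi n}\sum_l\sum_{j\ne0}e^{-(|v_l|+|v_l+jT/n|)/2}\le\frac{4\delta}{\pi n}\sum_le^{-|v_l|/4}\sum_{j\ne0}e^{-|j|T/(4n)}=O(\delta/n).\qquad∎$$

*Proof of Theorem 5.2.* We use the identity
$$\phi_{\rm logit}(s)=\frac s2-\frac{|s|}2-\log(1+e^{-|s|}),\tag{D.1}$$
in which the logarithm lies between $0$ and $\log2$.

*The constructions.* We take $L=(z\cdot\theta-Q(z,\theta)-\log2)/2$, where $Q$ approximates $|z\cdot\theta|$. For $d=1$, the choice $Q=|z||\theta|$ gives order 2 and error at most $(\log2)/2<1/2$.

For $d=2$, let
$$Q(z,\theta)=|z_1||\theta_2|\,\Big\|W\Big(\frac{z_2}{z_1}\Big)-W\Big(-\frac{\theta_1}{\theta_2}\Big)\Big\|_2^2+\mathbf 1\{z_1=0\}|z_2||\theta_2|+|z_1||\theta_1|\mathbf 1\{\theta_2=0\},$$
where the first term is zero if $z_1\theta_2=0$. Lemma D.1 gives $Q=(1+O(n^{-1}\log n))|z\cdot\theta|$ everywhere. Expanding the square writes $Q$ as a sum of $2T+4$ real products, so $L$ has order $2T+6$. Its error on $\Omega_\infty$ is at most $(\log2)/2+O(Rn^{-1}\log n)$. Taking $n=\lceil C'R\log R\rceil$ for a large constant $C'$ makes the error at most $1/2$ and the order $O(R\log^2R)$.

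*The polynomial lower bound.* Suppose that $\|\phi_{\rm logit}-p\|_\infty\le1$. Let $m_1<\dots<m_J$ be the positive even exponents of $p$, so that $m_j\ge2j$. Take even parts in (D.1) and rescale. On $[0,1]$, the function $x$ is then within $4/R$ of $\operatorname{span}\{1,x^{m_1},\dots,x^{m_J}\}$.

By the Müntz distance formula [5, Chapter 4], the $L^2[0,1]$ distance from $x^a$ to $\operatorname{span}\{x^m:m\in S\}$ is $(2a+1)^{-1/2}\prod_{m\in S}|a-m|/(a+m+1)$. Hence
$$\frac4R\ge\frac1{2\sqrt3}\prod_{j=1}^J\frac{m_j-1}{m_j+2}\ge\frac1{2\sqrt3}\prod_{j=1}^J\frac{2j-1}{2j+2}\ge\frac{1}{4\sqrt3\,(J+1)^{3/2}} .$$
So $J$ is at least a constant times $R^{2/3}$ for large $R$. For $d=1$, the cost of $p$ is at least $J$. For $d=2$, it is at least $\sum_{j\le J}(2j+1)\ge J^2$. ∎
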